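\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Sg}{\mathscr{S}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\msa}{\mathsf{A}}
\newcommand{\msx}{\mathsf{X}}
\newcommand{\msy}{\mathsf{Y}}
\newcommand{\msz}{\mathsf{Z}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\eps}{\varepsilon}

\title{A Sharp Threshold for the Uniform Stability of the\\
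Iterative Proportional Fitting Procedure on Unbounded Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On compact spaces, the iterates of the Iterative Proportional Fitting Procedure
(Sinkhorn's algorithm) are Lipschitz in the marginals, uniformly in time. We
determine how far this extends to the cost $\|x-y\|^2/\eps$ and to marginals on
$\R^d$ with a bounded moment of $\exp(\lambda\|x\|^2)$. If $\lambda\eps>2$, the
iterates are uniformly Lipschitz from $\W_2$ to $\W_1$, with a dimension-free
constant. If $\lambda\eps<2$ and $d\ge d_0(\lambda\eps)$, no H\"older estimate of
any order holds uniformly in time, although each iterate and the limiting
Schr\"odinger bridge are H\"older. As a corollary, for generic marginals in the
second regime, the iterates computed from samples have no polynomial rate of
convergence that is uniform in time.
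\end{abstract}

\section{Introduction}

Optimal Transport (OT) seeks the cheapest coupling of two probability measures
$\pi_0,\pi_1$ on $\R^d$. Its \emph{entropy-regularised} version, with quadratic
cost and parameter $\eps>0$, is the problem
\begin{equation}\label{eq:eot}
 \inf_{\Pb\in\mathbf{T}(\pi_0,\pi_1)}\int\|x-y\|^2\,\rmd\Pb(x,y)
 +\eps\KL(\Pb\,|\,\pi_0\otimes\pi_1),
\end{equation}
where $\mathbf{T}(\pi_0,\pi_1)$ is the set of couplings and $\KL$ is the
Kullback--Leibler divergence. The minimiser is the \emph{static Schr\"odinger
bridge}. It is computed by the \emph{Iterative Proportional Fitting Procedure}
(IPFP), or Sinkhorn's algorithm, which corrects the two marginals in turn
\citep{cuturi}.

In applications such as particle filtering \citep{corenflos} and generative
modelling \citep{dsb}, the marginals are known only approximately and the
algorithm is stopped after finitely many steps. One therefore wants to know that
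an error in the marginals does not build up along the iterations. \citet{ddd}
proved this for Lipschitz costs on compact spaces: the iterates are Lipschitz
functions of the marginals in the 1-Wasserstein metric, with one constant for all
times. Their constant is exponential in the supremum of the cost, so the theorem
gives no information on unbounded spaces. In their discussion of this result,
\citet{en} singled out the relaxation of the boundedness assumptions as an open
problem.

Much has since been learnt about unbounded marginals. The bridge is continuous in
the marginals in great generality \citep{gnb}. For the quadratic cost it is
H\"older continuous on sub-Gaussian classes, for every $\eps>0$ \citep{en}.
Further stability estimates for bridges and entropic maps are given by
\citet{ccgt}, \citet{dnp} and \citet{kw}. For sub-Gaussian marginals the IPFP
converges at a polynomial rate, again for every $\eps>0$ \citep{en,gn}. It
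converges exponentially fast under convexity or light-tail assumptions
\citep{cdg,eckstein,adm}. Since the limit is H\"older and is approached at a
polynomial rate, one might expect a H\"older version of the theorem of
\citet{ddd} for all sub-Gaussian marginals.

We show that this is false, and we locate the point at which it becomes false.
Consider marginals with a bounded moment of $\exp(\lambda\|x\|^2)$. When
$\lambda\eps>2$ we prove a Lipschitz estimate, uniform in the time and in the
dimension. When $\lambda\eps<2$ we construct, in a fixed dimension, perturbations
of size $\delta$ which move some iterate by at least
$\exp[-(\log 1/\delta)^\beta]$, where $\beta<1$. This exceeds every power of
$\delta$. The best uniform H\"older exponent therefore drops from $1$ to $0$ at
$\lambda\eps=2$. The instability is created by the dynamics, because each
individual iterate is H\"older. In our example a single very light atom starts a
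cascade, in which every iteration hands the discrepancy to a slightly heavier
atom.

To our knowledge, these are the first results of either sign on the uniform
Lipschitz or H\"older stability of the iterates over sub-Gaussian classes. They
rely on several existing tools. The Lipschitz estimate follows the scheme of
\citet{ddd}, a contraction combined with a one-step perturbation bound, with the
weighted seminorm of \citet{hm} in place of the Hilbert--Birkhoff metric. Lyapunov
functions were applied to the convergence of the IPFP by \citet{adm}. The cascade
is designed in a max-plus limit of the algorithm. A related limit, for fixed
discrete marginals and $\eps\to0$, is studied by \citet{wang}; in our limit the
masses are exponentially small too. The atoms are placed along a quasi-helix of
\citet{kahane}.

\section{Notation}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and
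inner product, and we equip $\R^d\times\R^d$ with the metric
$\|x-x'\|+\|y-y'\|$. The $p$-Wasserstein distance is $\W_p$, the total variation
distance is $\|\mu-\nu\|_{\mathrm{TV}}=\sup_A|\mu(A)-\nu(A)|$, and
$a_+=\max(a,0)$. For $\lambda>0$ and $M>1$, let
\[
 \Sg=\Sg_d(\lambda,M)=\Big\{\mu\text{ a probability measure on }\R^d:\
 \int\rme^{\lambda\|x\|^2}\rmd\mu(x)\le M\Big\}.
\]
The distance between two pairs of marginals $\pi=(\pi_0,\pi_1)$ and
$\hat\pi=(\hat\pi_0,\hat\pi_1)$ is
\[
 \Delta=\Delta(\pi,\hat\pi)=\W_2(\pi_0,\hat\pi_0)+\W_2(\pi_1,\hat\pi_1).
\]
The metric space $(\Sg^2,\Delta)$ is compact. Objects built from $\hat\pi$ carry
a hat.

\section{Main results}

Fix $\eps,\lambda>0$ and $M>1$. Given $\pi\in\Sg^2$, let $\Pb^\star_\pi$ be the
solution of \eqref{eq:eot}. As in \citet{ddd}, the IPFP starts from
$\Pb^0_\pi\propto\exp[-\|x-y\|^2/\eps]\,\pi_0\otimes\pi_1$. For odd $n$, the
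iterate $\Pb^n_\pi$ has first marginal $\pi_0$ and the same conditional law of $y$
given $x$ as $\Pb^{n-1}_\pi$. For even $n\geq 2$, it has second marginal $\pi_1$
and the same conditional law of $x$ given $y$ as $\Pb^{n-1}_\pi$. We study the
uniform modulus of continuity
\[
 \omega(\delta)=\sup\big\{\W_1(\Pb^n_\pi,\Pb^n_{\hat\pi}):\ n\ge1,\
 \pi,\hat\pi\in\Sg^2,\ \Delta(\pi,\hat\pi)\le\delta\big\}.
\]

Two positive statements hold for all values of the parameters. The first is
Theorem~3.11 of \citet{en} with $p=2$ and $q=1$, combined with their Example~3.4
and Lemma~3.10.

\begin{proposition}\label{prop:en}
Let $\pi\in\Sg^2$, and let $\hat\pi_0,\hat\pi_1$ have second moments at most $B$.
Then $\W_1(\Pb^\star_\pi,\Pb^\star_{\hat\pi})\le C\Delta(\pi,\hat\pi)^{1/2}$, where
$C$ depends only on $\eps,\lambda,M,B$.
\end{proposition}

The second is proved in Section~\ref{sec:growth}.

\begin{proposition}\label{prop:fixed}
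For every $n\ge1$ there are $\alpha_n>0$ and $C_n<\infty$, depending only on
$n,\eps,\lambda,M$, such that
$\W_1(\Pb^n_\pi,\Pb^n_{\hat\pi})\le C_n\Delta(\pi,\hat\pi)^{\alpha_n}$ for all
$\pi,\hat\pi\in\Sg^2$. Moreover $\omega(\delta)\to0$ as $\delta\to0$.
\end{proposition}

Our main result shows that $\omega$ can nevertheless decay more slowly than every
power.

\begin{theorem}\label{thm:lower}
Assume that $\lambda\eps<2$. There are $d_0\in\mathbb{N}$ and $\beta\in(0,1)$,
depending only on $\lambda\eps$, such that for all $d\ge d_0$, all $M>1$ and all
sufficiently small $\delta>0$,
\[
 \omega(\delta)\ge\exp\big[-(\log 1/\delta)^{\beta}\big].
\]
The bound is realised at a time $n\le\log(1/\delta)$, by finitely supported
marginals with $\hat\pi_1=\pi_1$ and $\|\pi_0-\hat\pi_0\|_{\mathrm{TV}}\le\delta$.
\end{theorem}

The constant $2$ is optimal, and on the other side of it the behaviour is as
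regular as possible.

\begin{theorem}\label{thm:upper}
Assume that $\lambda\eps>2$. There is $C<\infty$, depending only on
$\eps,\lambda,M$, such that for all $d\ge1$, all $\pi,\hat\pi\in\Sg^2$ and all
$n\ge1$,
\[
 \W_1(\Pb^n_\pi,\Pb^n_{\hat\pi})\le
 C\big\{\W_2(\pi_0,\hat\pi_0)+\W_2(\pi_1,\hat\pi_1)\big\}.
\]
\end{theorem}

The example behind Theorem~\ref{thm:lower} can be inserted in the tails of a dense
set of marginals. Consequently the instability occurs at fixed pairs, and is even
typical. Let $\pi^{[m]}$ be the pair of empirical measures of $m$ independent
samples from $\pi_0\otimes\pi_1$.

\begin{corollary}\label{cor:generic}
Assume that $\lambda\eps<2$ and $d\ge d_0$. There is a dense $G_\delta$ subset of
$\Sg^2$ whose elements $\pi$ satisfy, for every $\alpha>0$,
\[
 \sup_{\hat\pi\in\Sg^2\setminus\{\pi\}}\ \sup_{n\ge1}
 \frac{\W_1(\Pb^n_\pi,\Pb^n_{\hat\pi})}{\Delta(\pi,\hat\pi)^\alpha}=\infty,
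 \qquad
 \limsup_{m\to\infty}\ \sup_{n\ge1}\
 \Pr\big[\W_1(\Pb^n_\pi,\Pb^n_{\pi^{[m]}})>m^{-\alpha}\big]\ge\frac13 .
\]
\end{corollary}

\begin{remark}
The distance $\Delta(\pi,\pi^{[m]})$ decays polynomially in probability
\citep{fg}, and almost surely $\pi^{[m]}\in\Sg_d(\lambda,M+1)^2$ for large $m$.
Hence the bridge and each fixed iterate are always learnt at a polynomial rate. If
$\lambda\eps>2$, so is the whole trajectory. Corollary~\ref{cor:generic} shows that
below the threshold the trajectory is harder to learn than its limit.
\end{remark}

\begin{remark}
In Theorem~\ref{thm:upper} one cannot replace $\W_2$ by $\W_1$; see
Remark~\ref{rem:w1}. Since $\Sg$ grows as $\lambda$ decreases, a single dimension
$d_0$ serves for all $\lambda\eps\le1$. We do not determine the least such
dimension, the exact order of $\omega$ when $\lambda\eps<2$, or the behaviour at
$\lambda\eps=2$.
\end{remark}

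\section{Proof}

The argument has five parts. Section~\ref{sec:growth} gives a priori bounds on the
potentials and proves Proposition~\ref{prop:fixed}.
Section~\ref{sec:contraction} controls the sensitivity of the potentials above the
threshold. Section~\ref{sec:construction} builds the cascade below the threshold,
and Section~\ref{sec:propagation} solves the associated max-plus recursion.
Section~\ref{sec:metrics} converts these statements about potentials into the two
theorems and the corollary.

The dilation $x\mapsto\sqrt{2/\eps}\,x$ replaces $(\eps,\lambda)$ by
$(2,\lambda\eps/2)$. We therefore \emph{assume from now on that $\eps=2$}, so that
the threshold is $\lambda=1$.

\subsection{Growth and continuity properties of the potentials}\label{sec:growth}

Fix $\pi\in\Sg^2$. Put $\mu_t=\pi_1$ for even $t$ and $\mu_t=\pi_0$ for odd $t$, and
define
\begin{equation}\label{eq:u}
 u_0(y)=\tfrac12\|y\|^2,\qquad
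 u_{t+1}(x)=\log\int\rme^{\langle x,y\rangle-u_t(y)}\rmd\mu_t(y),\qquad t\ge0 .
\end{equation}
By induction, each $u_t$ is smooth and convex, with at most quadratic growth. Let
\[
 k_t(x,y)=\rme^{\langle x,y\rangle-u_{t+1}(x)-u_t(y)},\qquad
 K_t(x,\rmd y)=k_t(x,y)\,\mu_t(\rmd y).
\]
Then $K_t$ is a Markov kernel, and $\Pb^{t+1}_\pi=k_t\cdot(\mu_{t+1}\otimes\mu_t)$,
with the coordinates exchanged when $t$ is odd. The marginals of this measure are
$\mu_{t+1}$ and $\mu_t'=\mu_{t+1}K_t=\rme^{u_{t+2}-u_t}\mu_t$.

\begin{proposition}\label{prop:growth}
There is $C$, depending only on $\lambda$ and $M$, such that
$\sum_{t\ge0}\KL(\mu_t|\mu'_t)\le C$ and, for all $t\ge0$ and $x,y\in\R^d$,
\begin{gather}
 k_t(x,y)\le\exp\big[\langle x,y\rangle+C(1+\|x\|+\|y\|)\big],\label{eq:kbound}\\
 K_t\big[\rme^{\lambda\|\cdot\|^2/2}\big](x)\le C\rme^{C\|x\|^2},\qquad
 K_t\big[\|\cdot\|\big](x)+\|\nabla u_t(x)\|\le C(1+\|x\|).\label{eq:moments}
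\end{gather}
\end{proposition}

\begin{proof}
Let $I_t=\int u_t\,\rmd\mu_t$ and let $m_t$ be the mean of $\mu_t$. Jensen's
inequality gives
\begin{equation}\label{eq:jensen}
 u_{t+1}(x)\ge\langle x,m_t\rangle-I_t ,
\end{equation}
so $I_t+I_{t+1}\ge-C$. Also $I_t-I_{t+2}=\KL(\mu_t|\mu_t')\ge0$, and $I_0+I_1\le C$
because $u_1\le u_0$. Thus $I_t+I_{t+1}$ is non-increasing and stays in $[-C,C]$,
which bounds the sum of the divergences. For $t\ge1$, adding \eqref{eq:jensen} at
times $t$ and $t-1$ gives \eqref{eq:kbound}. For $t=0$ we use \eqref{eq:jensen} and
$u_0\ge0$.

The first bound in \eqref{eq:moments} follows from \eqref{eq:kbound} and
$(\|x\|+C)\|y\|\le\lambda\|y\|^2/2+(\|x\|+C)^2/(2\lambda)$. Jensen's inequality
then bounds $K_t[\|\cdot\|]$. Finally, $\nabla u_{t+1}(x)=\int y\,K_t(x,\rmd y)$
and $\nabla u_0(x)=x$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
In the proof of the first assertion, constants may depend on $t$. By convexity and
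\eqref{eq:moments}, we have $-C\|x\|\le u_t(x)-u_t(0)\le C(1+\|x\|^2)$. Inserting
this in \eqref{eq:u} gives $|u_{t+1}(0)+u_t(0)|\le C$. Therefore
\begin{equation}\label{eq:twosided}
 -C(1+\|x\|)\le u_t(x)\le C(1+\|x\|^2).
\end{equation}
We show by induction that
$|u_t(x)-\hat u_t(x)|\le C\Delta^{\alpha_t}\rme^{\lambda\|x\|^2/2}$ for some
$\alpha_t\in(0,1]$. This is trivial for $t=0$. Assume it at time $t$. For a
1-Lipschitz function $F$ with $|F(0,0)|\le1$, let
\[
 A_F(x)=\int F(x,y)\,\rme^{\langle x,y\rangle-u_t(y)}\rmd\mu_t(y),\qquad
 H=A_F/A_1 .
\]
Let $(Y,\hat Y)$ be a $\W_2$-optimal coupling of $\mu_t$ and $\hat\mu_t$. Put
$S=\max(\|Y\|,\|\hat Y\|)$ and $\rho=\max(\|x\|,\|\hat x\|)$. Using
\eqref{eq:moments}, \eqref{eq:twosided}, the Cauchy--Schwarz inequality and
$\E\,\rme^{\lambda S^2}\le2M$, we get
\begin{align*}
 |A_F(x)-\hat A_F(\hat x)|
 &\le C\,\E\Big[\rme^{C(1+\rho)(1+S)}\big(\|x-\hat x\|+\|Y-\hat Y\|
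   +\Delta^{\alpha_t}\rme^{\lambda S^2/2}\big)\Big]\\
 &\le C\rme^{C\rho^2}\big(\|x-\hat x\|+\Delta^{\alpha_t}\big).
\end{align*}
Now $A_1(x)=\rme^{u_{t+1}(x)}\ge\rme^{-C(1+\|x\|)}$, and $|H(x)|\le C(1+\|x\|)$ by
\eqref{eq:moments}. Hence, for a small enough $\theta\in(0,1]$,
\begin{align*}
 |u_{t+1}(x)-\hat u_{t+1}(\hat x)|+|H(x)-\hat H(\hat x)|
 &\le C\min\big\{1+\rho^2,\ \rme^{C\rho^2}(\|x-\hat x\|+\Delta^{\alpha_t})\big\}\\
 &\le C\rme^{\lambda\rho^2/2}\big(\|x-\hat x\|+\Delta^{\alpha_t}\big)^\theta .
\end{align*}
Taking $\hat x=x$ closes the induction with $\alpha_{t+1}=\theta\alpha_t$. If we
integrate instead against an optimal coupling of $\mu_{t+1}$ and $\hat\mu_{t+1}$,
the Cauchy--Schwarz inequality gives
$|\int H\rmd\mu_{t+1}-\int\hat H\rmd\hat\mu_{t+1}|\le C\Delta^{\alpha_{t+1}}$. The
supremum of the left-hand side over $F$ is
$\W_1(\Pb_\pi^{t+1},\Pb^{t+1}_{\hat\pi})$.

We turn to the second assertion. The sequence $\KL(\mu_t|\mu'_t)$ is
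non-increasing along even times and along odd times; see \citet{leger} or
\citet[Lemma~4.1]{gn}. By Proposition~\ref{prop:growth} it is therefore at most
$C/(t+1)$, with $C$ independent of $t$. By \eqref{eq:moments} and Jensen's
inequality, the $\mu'_t$ are uniformly sub-Gaussian. With Pinsker's inequality,
this gives $\W_2(\mu_t,\mu_t')\to0$ uniformly on $\Sg^2$. Each iterate is the bridge
between its own marginals \citep[Section~3.4]{en}, so Proposition~\ref{prop:en}
shows that $\Pb^n_\pi\to\Pb^\star_\pi$ in $\W_1$, uniformly on $\Sg^2$. A uniformly
convergent sequence of uniformly continuous maps is uniformly equicontinuous.
\end{proof}

\subsection{Contraction and uniform bounds above the threshold}
\label{sec:contraction}

In this section $\lambda>1$, and constants depend only on $\lambda$ and $M$. Put
$G(x)=\rme^{\lambda\|x\|^2/2}$, so that $\int G^2\rmd\mu_t\le M$. Fix
$a\in(1/2,\lambda/2)$. By \eqref{eq:kbound},
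\begin{equation}\label{eq:product}
 k_t(x,y)\le C\rme^{a\|x\|^2+a\|y\|^2},\qquad
 (1+\|x\|+\|y\|)^2\,k_t(x,y)\le C\,G(x)G(y).
\end{equation}
The next lemma uses the coupling argument of \citet{hm}.

\begin{lemma}\label{lem:contraction}
There are constants $B>0$ and $\kappa<1$ such that the seminorm
\[
 [f]=\sup_{x,x'}\frac{|f(x)-f(x')|}{B+G(x)+G(x')}
\]
satisfies $[K_tf]\le\kappa[f]$ for all $t\ge0$ and all $\pi\in\Sg^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:product}, $K_tG(x)\le C\rme^{a\|x\|^2}\le G(x)/4+A$ for a constant
$A$. Let $[f]\le1$ and write $\Gamma=G(x)+G(x')$. If $\Gamma\ge8A$, then for any $B$
\[
 |K_tf(x)-K_tf(x')|\le B+\Gamma/4+2A\le B+\Gamma/2\le\frac{B+4A}{B+8A}\,(B+\Gamma).
\]
If $\Gamma<8A$, then $\|x\|,\|x'\|\le C$. By \eqref{eq:moments}, both
$K_t(x,\rmd y)$ and $K_t(x',\rmd y)$ dominate $\rme^{-C(1+\|y\|)}K_t(0,\rmd y)$. By
\eqref{eq:moments} and Jensen's inequality, this measure has mass at least a
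constant $c>0$. Choose $B=4A/c$. A maximal coupling then gives
\[
 |K_tf(x)-K_tf(x')|\le(1-c)B+\Gamma/4+2A=(1-c/2)B+\Gamma/4 .\qedhere
\]
\end{proof}

Let $\pi,\hat\pi\in\Sg^2$ be finitely supported. For $i\in\{0,1\}$, let
$(Z_i,\hat Z_i)$ be independent $\W_2$-optimal couplings of $\pi_i$ and
$\hat\pi_i$. For $\vartheta\in[0,1]$, let $\pi_i^\vartheta$ be the law of
$Z_i^\vartheta=(1-\vartheta)Z_i+\vartheta\hat Z_i$. By convexity,
$\pi^\vartheta\in\Sg^2$. We form $\mu_t,u_t,k_t,K_t$ from $\pi^\vartheta$. The
potentials are smooth in $\vartheta$, and a dot denotes $\partial/\partial\vartheta$.
At time $t$ we write $X$ and $Y$ for the variables $Z_i^\vartheta$ corresponding to
$\mu_{t+1}$ and $\mu_t$. Their velocities $\dot X,\dot Y$ have $\mathrm{L}^2$ norms
at most $\Delta=\Delta(\pi,\hat\pi)$.

\begin{proposition}\label{prop:derivative}
For all $t$, $\vartheta$, $x$ and $y$, we have
$|\dot u_{t+1}(x)+\dot u_t(y)|\le C\Delta\,\{G(x)+G(y)\}$.
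\end{proposition}

\begin{proof}
Differentiating \eqref{eq:u} gives $\dot u_0=0$ and
\[
 \dot u_{t+1}=\chi_t-K_t\dot u_t,\qquad
 \chi_t(x)=\E\big[k_t(x,Y)\,\langle x-\nabla u_t(Y),\dot Y\rangle\big].
\]
By \eqref{eq:moments} and \eqref{eq:product},
$|\chi_t(x)|\le CG(x)\,\E[G(Y)\|\dot Y\|]\le C\Delta G(x)$.
Lemma~\ref{lem:contraction} yields $[\dot u_{t+1}]\le\kappa[\dot u_t]+C\Delta$, and
hence $\sup_t[\dot u_t]\le C\Delta$. The claim follows from $K_tG\le CG$ and the
identity
\[
 \dot u_{t+1}(x)+\dot u_t(y)
 =\chi_t(x)+\int\{\dot u_t(y)-\dot u_t(y')\}\,K_t(x,\rmd y').\qedhere
\]
\end{proof}

\subsection{Quasi-helices and the construction of the cascade}
\label{sec:construction}

We now take $\lambda<1$. The marginals will give a mass of about
$\exp[-R^2\ell(z)]$ to certain points $Rz$, with $R$ large. We call $\ell(z)$ the
\emph{level} of $z$, so that heavier points have lower levels. The tail condition
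amounts to $\ell(z)\ge\lambda\|z\|^2$. For sets of points $\msx$ and $\msy$, the
max-plus counterpart of \eqref{eq:u} is
\begin{equation}\label{eq:maxplus}
\begin{split}
 V_0(y)=\tfrac12\|y\|^2,\qquad
 U_s(x)&=\max_{y\in\msy}\{\langle x,y\rangle-V_s(y)-\ell(y)\},\\
 V_{s+1}(y)&=\max_{x\in\msx}\{\langle x,y\rangle-U_s(x)-\ell(x)\}.
\end{split}
\end{equation}

Here is the plan. The set $\msy$ contains increasingly heavy points $y_k$. Each has
a lighter \emph{partner} $p_k\in\msx$, and the mismatch makes $V_s(y_k)$ decrease
at a constant speed. Between $y_k$ and $y_{k+1}$ sits a \emph{relay} $r_k\in\msx$,
whose potential is almost stationary. If $y_k$ is on schedule in round $k$, it
raises the potential of $r_k$ just in time for $y_{k+1}$ to stay on schedule. If
$y_k$ is late, the relay does not move and makes $y_{k+1}$ late. A Gaussian profile
on an auxiliary axis sets the starting values of the potentials.

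\paragraph{Parameters.}
Fix $\eta\in(0,1/10]$ with $\lambda(1+10\eta)\le1$. We take $\gamma>0$ sufficiently
small in terms of $\eta$, and then an integer $N$ sufficiently large in terms of
$\eta$ and $\gamma$. \emph{The constants in $O(\cdot)$ are absolute.} Put $L=N^2$
and
\[
 \ell_t=t^{-\gamma}\ \ (t>0),\qquad w_k=\ell_k/k,\qquad v_k=\ell_{k-2}-\ell_k,\qquad
 h=\gamma w_L/4 .
\]
The indices $j,k$ range over $\{N-1,\dots,L\}$. For $k<j$, let
\[
 D_{jk}=D_{kj}=\ell_k\,\phi(k/j),\qquad \phi(t)=1+t^\gamma-2t^{(1+\gamma)/2}.
\]
On $[0,1]$ we have $\phi(t)\ge1-t^\gamma$ and
$\phi(t)=1-t+(t^{\gamma/2}-t^{1/2})^2$. Also
$v_k=\gamma\int_{k-2}^kt^{-1-\gamma}\rmd t$, so that for $k<j$ we have
$1\ge v_j/v_k\ge(k-2)^2/(j-2)^2\ge1-4(j-k)/j$. These facts give the following
estimates, in which $j\ne k$ and $i=\min(j,k)$:
\begin{align}
 &D_{jk}\ge|\ell_j-\ell_k|,\qquad
  D_{jk}\ge\ell_i\,|j-k|/\max(j,k)\ge\ell_i/(i+1)\ge w_i/2;\label{eq:D}\\
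 &2\gamma w_k\le v_k\le3\gamma w_k,\qquad (i+1)|v_j-v_k|=O(\gamma D_{jk});\label{eq:v}\\
 &D_{jk}=(1+O(\gamma))|j-k|w_k\ \text{ and }\ |\ell_j-\ell_k|=O(\gamma D_{jk})
  \quad\text{if }|j-k|\le1+1/\gamma;\label{eq:near}\\
 &w_k\le2\gamma D_{jk}\quad\text{if }|j-k|\ge1/\gamma;\label{eq:far}\\
 &\ell_{t-1/2}-\ell_t\ge2h\quad\text{for }1\le t\le L.\label{eq:h}
\end{align}

\paragraph{The quasi-helix.}
We use the following result of \citet{kahane}. See also \citet{talagrand}, and
\citet{gk} for an extension to doubling subsets of Hilbert space. \emph{For every
$\iota\in(0,1)$ there is $d_1\in\mathbb{N}$ such that, for every $L$, some map
$Z:\{0,\dots,L\}\to\R^{d_1}$ with $Z(0)=0$ satisfies}
\[
 (1-\iota)|j-k|\le\|Z(j)-Z(k)\|^2\le(1+\iota)|j-k|,\qquad 0\le j,k\le L .
\]

\begin{lemma}\label{lem:helix}
There is $d_1$, depending only on $\gamma$, and there are points $z_k\in\R^{d_1}$
such that
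\[
 \|z_k\|^2=(1+2\eta+O(\gamma))\,\ell_k,\qquad
 \|z_j-z_k\|^2=(1+2\eta+O(\gamma))\,D_{jk}\quad(j\ne k).
\]
\end{lemma}

\begin{proof}
Let $\zeta_k=\sqrt{w_k}\,Z(k)$, so that $\|\zeta_k\|^2=(1+O(\iota))\ell_k$. For
$k<j$, put $t=k/j$ and $Q=\|\zeta_j-\zeta_k\|^2/\ell_k$. Then
\[
 \sqrt Q=1+O(\iota+t^{\gamma/2}),\qquad
 \sqrt Q=(1+O(\iota))\,t^{\gamma/2}\sqrt{1-t}+O(1-t),\qquad
 Q=\phi(t)+O(\iota/t).
\]
The first estimate is the triangle inequality. The second follows from
$\zeta_j-\zeta_k=\sqrt{w_j}\,(Z(j)-Z(k))-(\sqrt{w_k}-\sqrt{w_j})Z(k)$. The third
follows from $|\langle Z(j),Z(k)\rangle-k|\le\iota j$, which holds by polarisation.

Now $\phi(t)\to1$ as $t\to0$, and $\phi(t)/(1-t)\to1$ as $t\to1$. So there is
$t_0>0$, depending only on $\gamma$, such that the first two estimates give
$Q=(1+O(\gamma))\phi(t)$ whenever $\iota\le\gamma$ and $t\notin[t_0,1-t_0]$. With
$\iota=\gamma t_0^2$, the third gives the same conclusion on $[t_0,1-t_0]$. Take
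$z_k=\sqrt{1+2\eta}\,\zeta_k$.
\end{proof}

\paragraph{Points and schedule.}
Let $d_0=d_1+1$, and let $\bfe\in\R^{d_0}$ be a unit vector orthogonal to
$\R^{d_1}$. Write $\xi(x)=\langle x,\bfe\rangle$. We use the \emph{axis}
$\msa=\{t\bfe:0\le t\le1\}$, with levels $\ell(t\bfe)=t^2$, and the labelled points
\begin{align*}
 y_k&=z_k, & \ell(y_k)&=\ell_k,\\
 p_k&=z_k+\xi(p_k)\,\bfe, & \ell(p_k)&=\ell_{k-2},\\
 r_k&=(1-\theta_k)z_k+\theta_kz_{k+1}+\xi(r_k)\,\bfe\qquad(k<L), &
 \ell(r_k)&=\ell_{k-1/2}.
\end{align*}
Put $a_k=(\|z_k\|^2-\ell_k)/2=(\eta+O(\gamma))\ell_k$. The \emph{schedule} is
\[
 \bar V_s(y_k)=a_k-sv_k,\qquad \bar U_s(p_k)=a_k+sv_k,\qquad \bar U_s(r_k)=b_k .
\]
The numbers $\theta_k$, $b_k$, $\xi(p_k)$ and $\xi(r_k)$ remain to be chosen. For a
partner or a relay $x$, define the \emph{slacks}
\begin{align*}
 \sigma_s(x,j)&=\bar U_s(x)-\{\langle x,y_j\rangle-\bar V_s(y_j)-\ell(y_j)\},\\
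 \tau_s(x,j)&=\bar V_{s+1}(y_j)-\{\langle x,y_j\rangle-\bar U_s(x)-\ell(x)\}
 =\sigma_s(x,j)+\ell(x)-\ell_{j-2}.
\end{align*}
They do not depend on $\xi(x)$.

\begin{proposition}\label{prop:slack}
There are $\theta_k=1/2+O(\gamma)$ and $b_k=(\eta+O(\gamma))\ell_k$ such that the
following statements hold for $0\le s\le k$.
\begin{enumerate}
\item[(a)] $\sigma_s(p_k,k)=\tau_s(p_k,k)=0$.
\item[(b)] $\sigma_s(r_k,k)=(k-s)v_k-h$ and $\tau_s(r_k,k)\ge(k-1-s)v_k+h$.
\item[(c)] $\tau_s(r_k,k+1)=(k-s)v_{k+1}-h$ and $\sigma_s(r_k,k+1)\ge0$.
\item[(d)] Let $x=p_k$ and $j\ne k$, or let $x=r_k$ and $j\notin\{k,k+1\}$. If
 $s\le j$, then both $\sigma_s(x,j)$ and $\tau_s(x,j)$ are at least $\eta D_{jk}/3$.
\end{enumerate}
\end{proposition}

\begin{proof}
By the definition of $a_k$,
\begin{align*}
 \sigma_s(p_k,j)&=\tfrac12\|z_j-z_k\|^2+\tfrac12(\ell_j-\ell_k)+s(v_k-v_j),\\
 \tau_s(p_k,j)&=\tfrac12\|z_j-z_k\|^2-\tfrac12(\ell_j-\ell_k)+(s+1)(v_k-v_j).
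\end{align*}
This proves (a). Let $j\ne k$ and $s\le\min(j,k)$. By Lemma~\ref{lem:helix} and
\eqref{eq:D}--\eqref{eq:near},
\begin{align}
 \sigma_s(p_k,j),\ \tau_s(p_k,j)&\ge(\eta-O(\gamma))D_{jk},\label{eq:pfar}\\
 \sigma_s(p_k,j),\ \tau_s(p_k,j)&=(\tfrac12+\eta+O(\gamma))\,|j-k|\,w_k
 \qquad\text{if }|j-k|\le1+1/\gamma.\label{eq:pnear}
\end{align}
In particular, (d) holds for partners. For a relay we have
\begin{equation}\label{eq:convex}
 \sigma_s(r_k,j)=(1-\theta_k)\sigma_s(p_k,j)+\theta_k\sigma_s(p_{k+1},j)+c_{k,s},
\end{equation}
where $c_{k,s}=b_k-(1-\theta_k)\bar U_s(p_k)-\theta_k\bar U_s(p_{k+1})$. We choose
$\theta_k$ and $b_k$ so that $\sigma_k(r_k,k)=\tau_k(r_k,k+1)=-h$, that is,
\[
 \theta_k\sigma_k(p_{k+1},k)+c_{k,k}=-h,\qquad
 (1-\theta_k)\sigma_k(p_k,k+1)+c_{k,k}+\ell_{k-1/2}-\ell_{k-1}=-h .
\]
This is a linear system in $(\theta_k,c_{k,k})$. Both $h$ and
$\ell_{k-1}-\ell_{k-1/2}$ are $O(\gamma w_k)$. By \eqref{eq:pnear}, the system has a
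unique solution, and
\[
 \theta_k=\tfrac12+O(\gamma),\qquad
 c_{k,k}=-\big(\tfrac14+\tfrac\eta2+O(\gamma)\big)w_k .
\]
Since $kv_k$ and $w_k$ are $O(\gamma\ell_k)$, we get $b_k=(\eta+O(\gamma))\ell_k$.
The equalities in (b) and (c) hold because the slacks are affine in $s$. The
inequalities follow from \eqref{eq:h}, since
\[
 \tau_s(r_k,k)=\sigma_s(r_k,k)-v_k+(\ell_{k-1/2}-\ell_k),\qquad
 \sigma_s(r_k,k+1)=\tau_s(r_k,k+1)+(\ell_{k-1}-\ell_{k-1/2}).
\]

It remains to prove (d) for relays. We have $c_{k,s}\ge c_{k,k}$ for $s\le k$.
Moreover \eqref{eq:convex} also holds with $\tau$ in place of $\sigma$, up to an
error of at most $v_k=O(\gamma w_k)$. If $|j-k|\ge1/\gamma$, then \eqref{eq:pfar}
and \eqref{eq:far} show that both slacks are at least $(\eta/2-O(\gamma))D_{jk}$.
If $|j-k|<1/\gamma$, then \eqref{eq:pnear} shows that both are at least
\[
 \big(\tfrac14+\tfrac\eta2\big)\big(|j-k|+|j-k-1|-1\big)w_k-O(\gamma)|j-k|w_k
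 \ \ge\ \big(\tfrac14-O(\gamma)\big)D_{jk},
\]
where we used $|j-k-1|\ge1$ and \eqref{eq:near}.
\end{proof}

\paragraph{The axial coordinates.}
Define $q'_0=1/2$, $q_s=1/(4+4q_s')$ and $q'_{s+1}=1/(4+4q_s)$. The map
$q\mapsto1/(4+4q)$ is decreasing and $\frac14$-Lipschitz on $[0,\infty)$. Its fixed
point is $q_\infty=(\sqrt2-1)/2$, which exceeds $q_0=1/6$. Hence
$q_s\in[1/6,1/4]$, and $\rho_s=q_\infty-q_s$ satisfies
$0<\rho_{s+1}\le\rho_s/16$ and $\rho_s\le16^{-s}$. We choose
$\xi(r_k),\xi(p_k)>0$ such that
\begin{equation}\label{eq:xi}
 q_k\,\xi(r_k)^2=b_k,\qquad
 \max_{s\ge0}\big\{q_s\,\xi(p_k)^2-sv_k\big\}=a_k .
\end{equation}
The second choice is possible because the maximum is continuous in $\xi(p_k)$ and
lies between $\xi(p_k)^2/6$ and $\xi(p_k)^2/4$. For $x\in\{p_k,r_k\}$ we obtain
\begin{equation}\label{eq:xisize}
 3\eta\,\ell_k\le\xi(x)^2\le7\eta\,\ell_k\le\ell(x),\qquad
 \|x\|^2\le(1+10\eta)\,\ell_k .
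\end{equation}
Thus all our points lie in the closed unit ball, and all of them satisfy
\begin{equation}\label{eq:tail}
 \ell(z)\ge\lambda\|z\|^2 .
\end{equation}
Let $s_k$ attain the maximum in \eqref{eq:xi}. Comparison with $s_k+1$ gives
$\frac{15}{16}\rho_{s_k}\xi(p_k)^2\le v_k$. If $s_k\ge1$, comparison with $s_k-1$
gives $h\le v_k\le\rho_{s_k-1}\le16^{1-s_k}$. By \eqref{eq:v} and
\eqref{eq:xisize}, it follows that
\begin{equation}\label{eq:sk}
 \rho_{s_k}\le\frac{2\gamma}{\eta k},\qquad s_k\le N/2 .
\end{equation}

\subsection{Propagation of a delay in the potentials}\label{sec:propagation}

Define
\begin{gather*}
 \msy=\msa\cup\{y_k:N\le k\le L\},\\
 \msx=\msa\cup\{p_k:N\le k\le L\}\cup\{r_k:N\le k<L\},\qquad
 \hat\msx=\msx\cup\{r_{N-1}\}.
\end{gather*}
We compare the recursion \eqref{eq:maxplus} on $(\msx,\msy)$ with the same recursion
on $(\hat\msx,\msy)$. The extra point has level about $N^{-\gamma}$. The next
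result shows that it changes the potential at a point of level $N^{-2\gamma}$.

\begin{theorem}\label{thm:cascade}
In both systems $U_{L-1}(p_L)=\bar U_{L-1}(p_L)$. The delay
$V_L(y_L)-\bar V_L(y_L)$ equals $0$ for $(\msx,\msy)$ and equals $h$ for
$(\hat\msx,\msy)$.
\end{theorem}

The three lemmas below apply to either system, and refer only to the points
present in it. We call each expression in braces in \eqref{eq:maxplus} the
\emph{bid} of the point over which one maximises. A light point cannot bid much at
a heavier one: by \eqref{eq:maxplus}, for all $x,y$ in the system,
\begin{align}
 \langle x,y\rangle-V_s(y)-\ell(y)&\le U_{s-1}(x)+\ell(x)-\ell(y)
 \qquad(s\ge1),\label{eq:lighty}\\
 \langle x,y\rangle-U_s(x)-\ell(x)&\le V_s(y)+\ell(y)-\ell(x)
 \qquad(s\ge0).\label{eq:lightx}
\end{align}
We first show that the axis is not affected by the other points.

\begin{lemma}\label{lem:axis}
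For every $s\ge0$ and every $x$ in the system, the highest bid of $\msa$ for
$U_s(x)$ is $q_s\xi(x)^2$. The highest bid of $\msa$ for $V_{s+1}(y_k)$ is $0$.
\end{lemma}

\begin{proof}
Assume that $V_s\ge0$ on $\msy$ and that $V_s(t\bfe)=q_s't^2$ for $t\in[0,1]$. This
is true for $s=0$. Since $\xi(x)\in[0,1]$, the highest bid of $\msa$ for $U_s(x)$ is
$\max_{t\in[0,1]}\{t\xi(x)-(1+q_s')t^2\}=q_s\xi(x)^2$. The $y_k$ are orthogonal to
$\bfe$, so their bids at points of $\msa$ are negative. Hence
$U_s(t\bfe)=q_st^2$.

It follows that the highest bid of $\msa$ is $0$ for $V_{s+1}(y_k)$ and
$q_{s+1}'t^2$ for $V_{s+1}(t\bfe)$. In particular $V_{s+1}\ge0$. By
\eqref{eq:xisize}, a point $x\notin\msa$ bids at most
$t\xi(x)-(1+q_s)\xi(x)^2\le q'_{s+1}t^2$ for $V_{s+1}(t\bfe)$. This closes the
induction.
\end{proof}

Next, nothing runs ahead of schedule before its turn. Let
$g_k=V_k(y_k)-\bar V_k(y_k)$ be the delay of $y_k$ in round $k$.

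\begin{lemma}\label{lem:barrier}
For $s\le k$ we have $V_s(y_k)\ge\bar V_s(y_k)$ and $U_s(p_k)\le\bar U_s(p_k)$. For
$s<k$ we have $U_s(r_k)\le b_k$. Moreover
\[
 U_k(r_k)=b_k+(h-g_k)_+\quad(N\le k<L),
\]
and $U_{N-1}(r_{N-1})=b_{N-1}$ when $r_{N-1}$ is present.
\end{lemma}

\begin{proof}
We use induction on $s$, for all $k\ge s$ at once. First,
$V_0(y_k)=\|z_k\|^2/2\ge a_k$. For $s\ge1$, the induction hypothesis and
Proposition~\ref{prop:slack}(a) show that $p_k$ bids at least $\bar V_s(y_k)$ for
$V_s(y_k)$. This proves the claim on $V_s$.

Now let $x\in\{p_k,r_k\}$ with $k\ge s$, and consider the bids for $U_s(x)$.
\begin{itemize}
\item By Lemma~\ref{lem:axis} and \eqref{eq:xi}, the highest bid of the axis is at
 most $\bar U_s(x)$. Equality holds if $x=r_k$ and $s=k$.
\item Let $j<s$. By \eqref{eq:lighty} and the induction hypothesis, $y_j$ bids at
 most $\bar U_{s-1}(x)+\ell(x)-\ell_{k-1}$. This is at most $\bar U_s(x)$, because
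 $\ell(p_k)-\ell_{k-1}\le v_k$ and $\ell(r_k)\le\ell_{k-1}$.
\item Let $j\ge s$. By the claim on $V_s$, the point $y_j$ bids at most
 $\bar U_s(x)-\sigma_s(x,j)$. By Proposition~\ref{prop:slack}, this slack is
 non-negative unless $x=r_k$ and $j=s=k$. In that case the bid is exactly
 $b_k+h-g_k$.
\end{itemize}
The claims on $U_s$ follow. For the last one, recall that $y_{N-1}$ is not part of
$\msy$.
\end{proof}

Conversely, after round $s_k$ the pair $(p_k,y_k)$ follows the schedule exactly,
until $y_k$ meets the relay $r_{k-1}$.

\begin{lemma}\label{lem:exact}
Let $N\le k\le L$. Then $U_s(p_k)=\bar U_s(p_k)$ for $s_k\le s\le k-1$, and
$V_{s+1}(y_k)=\bar V_{s+1}(y_k)$ for $s_k\le s\le k-2$. Moreover
\[
 g_k=\big(h+b_{k-1}-U_{k-1}(r_{k-1})\big)_+
\]
if $r_{k-1}$ is present, and $g_k=0$ otherwise.
\end{lemma}

\begin{proof}
We again use induction on $s$, for all $k$ with $s_k\le s\le k-1$ at once. By
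Lemma~\ref{lem:barrier}, $U_s(p_k)\le\bar U_s(p_k)$. If $s=s_k$, the axis attains
this value by \eqref{eq:xi}. If $s>s_k$, then $V_s(y_k)=\bar V_s(y_k)$ by the
induction hypothesis, and $y_k$ attains it by Proposition~\ref{prop:slack}(a). This
proves the claim on $U_s$.

Call $p_j$ \emph{fresh} if $j>s$, and call $r_j$ fresh if $j\ge s$. Every fresh
point $x$ satisfies
\begin{equation}\label{eq:deficit}
 U_s(x)\ge\bar U_s(x)-\rho_s\,\xi(x)^2 .
\end{equation}
For $x=p_j$ with $s\ge s_j$, this has just been proved. In the other cases it holds
because $U_s(x)\ge q_s\xi(x)^2$, while $\bar U_s(x)\le q_\infty\xi(x)^2$ by
\eqref{eq:xi}.

Fix $k$ with $s_k\le s\le k-1$. By \eqref{eq:deficit}, the bid of a fresh point
$x\in\{p_j,r_j\}$ for $V_{s+1}(y_k)$ is at most
$\bar V_{s+1}(y_k)-\tau_s(x,k)+\rho_s\xi(x)^2$. By \eqref{eq:xisize} and
\eqref{eq:sk},
\begin{equation}\label{eq:deficit2}
 \rho_s\,\xi(x)^2\le\min\{14\gamma\,\ell_j/k,\ 16^{-s}\}.
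\end{equation}
We now go through all the bids for $V_{s+1}(y_k)$.
\begin{enumerate}
\item The partner $p_k$ bids exactly $\bar V_{s+1}(y_k)$.
\item The axis bids at most $0$, and $0\le a_k-kv_k\le\bar V_{s+1}(y_k)$.
\item Let $x$ be a partner or a relay that is not fresh. Then $s\ge N>s_k$, so
 $V_s(y_k)=\bar V_s(y_k)$. Also $x=p_j$ with $j\le k-1$, or $x=r_j$ with
 $j\le k-2$, so $\ell(x)\ge\ell_{k-2}$. By \eqref{eq:lightx}, the bid is at most
 $\bar V_s(y_k)-v_k=\bar V_{s+1}(y_k)$.
\item Let $x\in\{p_j,r_j\}$ be fresh and different from $p_k$, $r_k$ and $r_{k-1}$.
 By \eqref{eq:D}, $\ell_j/k\le2D_{jk}$. So \eqref{eq:deficit2} and
 Proposition~\ref{prop:slack}(d) give
 $\rho_s\xi(x)^2\le28\gamma D_{jk}\le\tau_s(x,k)$. The bid is at most
 $\bar V_{s+1}(y_k)$.
\item Let $x=r_k$, or let $x=r_{k-1}$ and $s\le k-2$. By
 Proposition~\ref{prop:slack}(b),(c) and $v_k\ge2h$, we have
 $\tau_s(x,k)\ge(k-2-s)_+v_k+h$. If $s\ge N/2$, then
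 $\rho_s\xi(x)^2\le16^{-N/2}\le h$. If $s<N/2$, then \eqref{eq:v} and
 \eqref{eq:deficit2} give $\rho_s\xi(x)^2\le14v_k\le(k-2-s)v_k$. In both cases the
 bid is at most $\bar V_{s+1}(y_k)$.
\item Let $x=r_{k-1}$ and $s=k-1$. By Proposition~\ref{prop:slack}(c), the bid is
 exactly $\bar V_k(y_k)+h+b_{k-1}-U_{k-1}(r_{k-1})$.
\end{enumerate}
Taking the maximum gives the claim on $V_{s+1}$ when $s\le k-2$, and the formula
for $g_k$ when $s=k-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cascade}]
The first assertion is contained in Lemma~\ref{lem:exact}. By
Lemmas~\ref{lem:barrier} and~\ref{lem:exact}, we have $g_N=0$ for $(\msx,\msy)$ and
$g_N=h$ for $(\hat\msx,\msy)$. The same lemmas give
$g_{k+1}=(h-(h-g_k)_+)_+$ for $N\le k<L$. This recursion fixes both $0$ and $h$.
\end{proof}

\subsection{From potentials to Wasserstein distances}\label{sec:metrics}

We begin with the regime $\lambda>1$.

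\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Conditional expectations on finite partitions show that finitely supported measures
are $\W_2$-dense in $\Sg$. By Proposition~\ref{prop:fixed}, we may therefore assume
that $\pi$ and $\hat\pi$ are finitely supported. We use the interpolation of
Section~\ref{sec:contraction}, with $t=n-1$. By \eqref{eq:moments} and
Proposition~\ref{prop:derivative},
\begin{align*}
 \Big|\frac{\rmd}{\rmd\vartheta}\log k_t(X,Y)\Big|
 &=\big|\langle\dot X,Y-\nabla u_{t+1}(X)\rangle+\langle\dot Y,X-\nabla u_t(Y)\rangle
   -\dot u_{t+1}(X)-\dot u_t(Y)\big|\\
 &\le C(1+\|X\|+\|Y\|)(\|\dot X\|+\|\dot Y\|)+C\Delta\{G(X)+G(Y)\}.
\end{align*}
Let $F$ be 1-Lipschitz with $F(0,0)=0$. The map
$\vartheta\mapsto\E[F(X,Y)k_t(X,Y)]$ is Lipschitz. By \eqref{eq:product}, its
derivative is bounded almost everywhere by
\[
 C\,\E\big[G(X)G(Y)\{\|\dot X\|+\|\dot Y\|+\Delta G(X)+\Delta G(Y)\}\big]\le C\Delta .
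\]
The last step uses independence, the Cauchy--Schwarz inequality and
$\int G^2\rmd\pi_i^\vartheta\le M$. We integrate over $\vartheta$ and take the
supremum over $F$.
\end{proof}

\begin{remark}\label{rem:w1}
Let $\lambda>1$ and $d=1$. Put $y=R$ and $x=(\lambda+1/2)R$, with $R$ large. Let
$\pi_0(\{x\})=(M-1)\rme^{-\lambda x^2}$ and $\pi_1(\{y\})=(M-1)\rme^{-\lambda y^2}$,
with the remaining mass at $0$. By \eqref{eq:u}, the values $u_1(0)$, $u_1(x)$ and
$u_2(y)$ stay bounded as $R\to\infty$. So $\Pb^2_\pi(\{(x,y)\})$ is of order
$\rme^{R^2/2}\pi_0(\{x\})$. For $\hat\pi=(\delta_0,\pi_1)$ it follows that
$\W_1(\Pb^2_\pi,\Pb^2_{\hat\pi})/\W_1(\pi_0,\hat\pi_0)\to\infty$.
\end{remark}

We return to $\lambda<1$ and fix $d\ge d_0$. Call a pair $\nu=(\nu_0,\nu_1)$
\emph{admissible} if both measures have compact support and
$\int\rme^{\lambda\|x\|^2}\rmd\nu_i<M$. Admissible pairs are dense in $\Sg^2$, as one
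sees by projecting onto a large ball and contracting slightly towards the origin.
Put $\delta_N=\exp[-N^{12-\gamma}/2]$.

\begin{proposition}\label{prop:transfer}
Let $\nu$ be admissible. For all large $N$ there are $\pi^N,\hat\pi^N\in\Sg^2$, with
the same second marginal, which converge to $\nu$ as $N\to\infty$ and satisfy
\[
 \Delta(\pi^N,\hat\pi^N)\le\delta_N,\qquad
 \|\pi_0^N-\hat\pi_0^N\|_{\mathrm{TV}}\le\delta_N^2,\qquad
 \W_1\big(\Pb^{2L}_{\pi^N},\Pb^{2L}_{\hat\pi^N}\big)\ge\exp[-2N^{12-2\gamma}].
\]
They are finitely supported if $\nu$ is.
\end{proposition}

\begin{proof}
Let $R=N^6$, and let $\nu_0,\nu_1$ be supported in the ball of radius $\varrho$ about
the origin. For $\msz\in\{\msx,\hat\msx,\msy\}$, replace $\msa$ by the grid
$\{i\bfe/R:1\le i\le R\}$. This leaves at most $2R$ points. For each such point $z$,
put the mass $R^{-4}\exp[-R^2\ell(z)]$ at $Rz$. Distribute the remaining mass
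proportionally to $\nu_1$ if $\msz=\msy$, and to $\nu_0$ otherwise. Let $\pi^N$ be
the pair obtained from $(\msx,\msy)$, and $\hat\pi^N$ the pair obtained from
$(\hat\msx,\msy)$.

By \eqref{eq:tail}, the new atoms add at most $2R^{-3}$ to the exponential moment,
so both pairs belong to $\Sg^2$. All the measures live in the ball of radius $R$.
Hence their squared $\W_2$ distances to $\nu_0$ or $\nu_1$ are at most $8/R$. Since
$R^2\ell(r_{N-1})\ge N^{12-\gamma}$, we have
$\|\pi_0^N-\hat\pi^N_0\|_{\mathrm{TV}}\le R^{-4}\delta_N^2$, and therefore
$\Delta(\pi^N,\hat\pi^N)\le\delta_N$.

We next compare \eqref{eq:u} with \eqref{eq:maxplus}. Let $\mu$ be the measure built
from $\msz$. Let $f$ be 2-Lipschitz on the unit ball, and put
$f^*=\max_{\msz}(f-\ell)$. Then
\begin{equation}\label{eq:laplace}
 R^{-4}\rme^{-4R}\le\rme^{-R^2f^*}\int\rme^{R^2f(z/R)}\rmd\mu(z)\le1+\rme^{2\varrho R}.
\end{equation}
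For the lower bound, note that a maximiser is either one of the retained points or
lies on $\msa$ within $1/R$ of the grid, and that $f-\ell$ is 4-Lipschitz on
$\msa$. For the upper bound, note that
$f(z/R)\le f(0)+2\varrho/R\le f^*+2\varrho/R$ on the supports of $\nu_0$ and
$\nu_1$.

The formulas \eqref{eq:maxplus} define $U_s$ and $V_s$ as 1-Lipschitz functions on
the unit ball. The map $u_t\mapsto u_{t+1}$ does not increase uniform distances on
the ball of radius $R$. We apply \eqref{eq:laplace} at each step, with
$f=\langle x,\cdot\rangle-V_s$ or $f=\langle\cdot,y\rangle-U_s$. By induction, for
$\|z\|\le1$ and in either system,
\[
 |u_{2s}(Rz)-R^2V_s(z)|+|u_{2s+1}(Rz)-R^2U_s(z)|\le C(s+1)R,
\]
where $C$ depends only on $\varrho$.

We claim that $\zeta=(Rp_L,Ry_L)$ is at distance at least $1$ from every other point
of the supports of the iterates. To see this, project orthogonally to $\bfe$. The
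axis is sent to $0$, and $\|z_L\|^2\ge\ell_L$. For $j<L$, Lemma~\ref{lem:helix},
\eqref{eq:D} and \eqref{eq:near} give $\|z_L-z_j\|^2\ge w_L/2$ and
$\|z_L-z_j\|\ge(1-O(\gamma))\|z_{j+1}-z_j\|$. Since $\theta_j=1/2+O(\gamma)$, the
projection of $r_j$ is at distance at least $\|z_L-z_j\|/3$ from $z_L$. The claim
follows because $R\sqrt{w_L}\to\infty$.

Testing against $(1-\operatorname{dist}(\cdot,\zeta))_+$ now shows that the $\W_1$
distance between the two iterates is at least the difference of their masses at
$\zeta$. By Theorem~\ref{thm:cascade} and $\tau_{L-1}(p_L,L)=0$,
\[
 \langle p_L,y_L\rangle-U_{L-1}(p_L)-V_L(y_L)-\ell(p_L)-\ell(y_L)=-\ell_L-g_L ,
\]
where $g_L=0$ in the first system and $g_L=h$ in the second. Consequently
\[
 \Pb^{2L}_{\pi^N}(\{\zeta\})\ge R^{-8}\rme^{-R^2\ell_L-CLR},\qquad
 \Pb^{2L}_{\hat\pi^N}(\{\zeta\})\le R^{-8}\rme^{-R^2\ell_L-R^2h+CLR}.
\]
Here $LR=N^8$, $R^2h=\gamma N^{10-2\gamma}/4$ and $R^2\ell_L=N^{12-2\gamma}$. For
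large $N$ the difference is therefore at least $\exp[-2N^{12-2\gamma}]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We apply Proposition~\ref{prop:transfer} with $\nu_0$ and $\nu_1$ equal to the Dirac
mass at the origin. Given a small $\delta$, let $N$ be the least integer with
$\delta_N\le\delta$. Then $N^{12-\gamma}\le3\log(1/\delta)$. Hence
$2L\le\log(1/\delta)$, and
\[
 \omega(\delta)\ge\exp\big[-2\,(3\log1/\delta)^{(12-2\gamma)/(12-\gamma)}\big].
\]
The theorem follows for any $\beta$ with $(12-2\gamma)/(12-\gamma)<\beta<1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:generic}]
For $j\ge1$, let $\mathsf{F}_j$ be the set of $\pi\in\Sg^2$ such that
\[
 \W_1(\Pb^n_\pi,\Pb^n_{\hat\pi})\le j\,\Delta(\pi,\hat\pi)^{1/j}
 \quad\text{for all }n\ge1\text{ and }\hat\pi\in\Sg^2 .
\]
Let $\mathsf{G}_j$ be the set of $\pi\in\Sg^2$ such that
\[
 \Pr\big[\W_1(\Pb^n_\pi,\Pb^n_{\pi^{[m]}})>m^{-1/j}\big]\le\tfrac13
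 \quad\text{for all }n\ge1\text{ and }m\ge j .
\]
A pair outside all these sets has the two required properties. By Baire's theorem,
it suffices to show that each set is closed and has empty interior.

The set $\mathsf{F}_j$ is closed by Proposition~\ref{prop:fixed}. For fixed $n$ and
$m$, the measure $\Pb^n_{\pi^{[m]}}$ is a continuous function of the sample. With
Proposition~\ref{prop:fixed}, this shows that the law of
$\W_1(\Pb^n_\pi,\Pb^n_{\pi^{[m]}})$ is weakly continuous in $\pi$. So $\mathsf{G}_j$
is closed by the portmanteau theorem.

Every non-empty open subset of $\Sg^2$ contains an admissible pair. For large $N$ it
therefore contains the pairs $\pi^N$ and $\hat\pi^N$ of
Proposition~\ref{prop:transfer}. Since
$\exp[-2N^{12-2\gamma}]/\delta_N^{1/j}\to\infty$, we have
$\pi^N\notin\mathsf{F}_j$ for large $N$.

For $\mathsf{G}_j$ we use Le Cam's two-point argument. Take $n=2L$ and
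$m=\lfloor1/\delta_N\rfloor$. For large $N$, the closed $\W_1$-balls of radius
$m^{-1/j}$ about $\Pb^n_{\pi^N}$ and $\Pb^n_{\hat\pi^N}$ are disjoint. Suppose that
both pairs belong to $\mathsf{G}_j$. The iterate computed from the sample then lies
in the first ball with probability at least $2/3$ under $\pi^N$, and at most $1/3$
under $\hat\pi^N$. But the two laws of the sample are within
$m\delta_N^2\le\delta_N$ of each other in total variation. This is a contradiction
for large $N$.
\end{proof}

\end{document}
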